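\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cone}{\mathcal C}
\newcommand{\Part}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Fit}{FIT}
\DeclareMathOperator{\Bound}{BOUND}

\title{Local Cones: Solvability and the Cost\\ of Guaranteed Adaptive Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunsch, Novak, and Rudolf showed that an integral can be computed with prescribed
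error~$\eps$ and confidence~$1-\delta$ if the ratio of two moments of the integrand
is bounded. We impose such a condition on every dyadic cube, modulo polynomials of
degree less than~$r$, and obtain a \emph{local cone}.
These cones cannot be avoided. Suppose that a class of integrands is invariant under
scaling, addition of such polynomials, dyadic zooming, and changes on null sets.
Then $\int|f|$ can be computed with a guarantee from function values of finite
precision if and only if the class lies in a local cone.

For $r\ge1$ we construct an adaptive algorithm whose guarantee holds on the whole cone.
If piecewise polynomials on $n$ dyadic cubes approximate the integrand with
$L_1$-error at most~$n^{-a}$, $a>0$, then for small $\eps$ and $\delta$
its expected cost is at most of order
\[
  \eps^{-1/(a+1)}\log\delta^{-1}+(\eps^{-2}\log\delta^{-1})^{1/(2a+1)} .
\]
The algorithm does not know~$a$, and the variance may be infinite.
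For integrands in a somewhat smaller cone with approximation error of exact
order~$n^{-a}$ we prove matching lower bounds. The first term is needed for the
integrand itself, the second for some integrand with comparable local errors.
If the cone condition controls second moments, the algorithm is optimal in this sense,
up to a logarithm, without any assumption on the approximation error.
\end{abstract}

\section{Introduction}

Our task is to approximate $\int_G f$, where $G=[0,1)^d$, from finitely many
values of~$f$. A randomized algorithm~$A$ is \emph{$(\eps,\delta)$-approximating}
on a class~$\mathcal F$ if it stops almost surely and
\[
  \P\Big\{\Big|A(f)-\int_G f\Big|\le\eps\Big\}\ge1-\delta
  \qquad\text{for all } f\in\mathcal F .
\]
Its expected number of function values, $\bar n(A,f)$, may depend on~$f$.
Following Kunsch, Novak, and Rudolf~\cite{KNR19}, we call the problem \emph{solvable}
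if such algorithms exist for all $\eps,\delta>0$.

Extending work of Hickernell et al.~\cite{HJLO13}, these authors proved solvability
on the cone of all $f$ with $\|f-\int f\|_q\le K\|f-\int f\|_1$, where $q>1$.
Their algorithm uses i.i.d.\ nodes and has expected cost at most
\begin{equation}\label{eq:KNR}
  C_{q,K}\Big(1+\big(\|f-{\textstyle\int} f\|_1/\eps\big)^{\max\{q/(q-1),\,2\}}\Big)
  \log\delta^{-1} .
\end{equation}
In the worst case no other choice of nodes is better, because the cone has no
local structure.

Three questions remain. Is a cone condition only convenient, or is it necessary?
Can a guarantee be combined with the much faster convergence of adaptive
subdivision methods? And, as asked in the outlook of~\cite{KNR19}, how does the cost
for a particular integrand compare with the least cost that any guaranteed algorithm
can have for it? We answer these questions for classes that are preserved
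when one zooms into a subcube. This is the natural requirement for a method
that calls itself recursively.

Let $\Pi_r$ be the space of polynomials of total degree less than~$r$,
with $\Pi_0=\{0\}$. A \emph{cube} is always a half-open dyadic subcube of~$G$,
and $\wh Q$ is the parent of~$Q$. Put
\[
  \|g\|_{p,Q}:=\Big(\frac1{|Q|}\int_Q|g|^p\Big)^{1/p},\qquad
  E_p(f,Q):=\min_{P\in\Pi_r}\|f-P\|_{p,Q}.
\]
For $1<q<\infty$ and $K\ge1$ the \emph{local cone} is
\begin{equation}\label{eq:cone}
  \Cone^r_{q,K}:=\{f\in L_q(G)\mid E_q(f,Q)\le K\,E_1(f,Q)\text{ for all cubes }Q\}.
\end{equation}
The condition prescribes neither a size nor a degree of smoothness;
see Remark~\ref{rem:examples} for examples. The \emph{local error} on $Q$ is
$e(Q)=e(f,Q):=|Q|\,E_1(f,Q)$. The error of the best adaptive $L_1$-approximation is
\[
  \sigma_n(f):=\min\Big\{\sum_{Q\in\Part}e(Q)\;\Big|\;
  \Part\text{ is a partition of $G$ into at most $n$ cubes}\Big\}.
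\]
We write $\ell:=\log\delta^{-1}$ and define
\begin{equation}\label{eq:n12}
  n_1(f):=\ell\,\min_{n\ge1}\Big(n+\frac{\sigma_n(f)}{\eps}\Big),\qquad
  n_2(f):=\min_{n\ge1}\Big(n+\ell\,\frac{\sigma_n(f)^2}{\eps^2}\Big).
\end{equation}
We prove the following. In the last two items $r\ge1$ and $\delta\le1/8$.
\begin{itemize}
\item \emph{Local cones are necessary.}
  Let $\mathcal F$ be invariant under scaling, addition of elements of~$\Pi_r$,
  zooming, and changes on null sets. Suppose that $\int|f|$ can be
  $(\eps,\delta)$-approximated on~$\mathcal F$ from values of finite precision,
  for a single pair with $\delta<1/2$. Then $\mathcal F$ lies in some~$\Cone^r_{q,K}$,
  and the converse holds too (Theorem~\ref{thm:char}).
  For nonnegative integrands and $r=0$ this identifies solvability of integration
  with the dyadic Muckenhoupt condition~$A_\infty$.
\item \emph{Upper bounds.}
  There is an $(\eps,\delta)$-approximating algorithm $A^{\eps,\delta}$
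  on~$\Cone^r_{q,K}$ with the following property. If $\sigma_n(f)\le Bn^{-a}$ for
  all~$n$, with unknown $a>0$ and $B\ge\eps$, then
  \begin{equation}\label{eq:UB}
    \bar n(A^{\eps,\delta},f)\le C_a\Big(\ell\,(B/\eps)^{1/(a+1)}
      +(\ell B^2/\eps^2)^{1/(2a+1)}\Big).
  \end{equation}
  If $q\ge2$, the cost is at most $C(n_1+n_2)\log(n_1+n_2)$ for every
  $f\in\Cone^r_{q,K}$ (Theorems~\ref{thm:guarantee} and~\ref{thm:cost}).
\item \emph{Lower bounds.}
  Let $K\ge C_0$ and $f\in\Cone^r_{q,K/C_0}$, where $C_0$ depends only on $d$ and~$r$.
  The least cost at~$f$ among all $(\eps,\delta)$-approximating algorithms
  on~$\Cone^r_{q,K}$ is of exact order $n_1(f)$ (Theorem~\ref{thm:instance}).
  Moreover, each such algorithm has cost at least $c\,(n_1(f)+n_2(f))$ for some
  integrand whose local errors agree with those of~$f$ to within $25\%$ on every cube
  (Theorem~\ref{thm:local}).
\end{itemize}
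Unless stated otherwise, positive constants $c,C,\dots$ depend only on $d,r,q,K$,
and $C_a$ also on~$a$.

If $\sigma_n(f)\asymp Bn^{-a}$, the two terms in~\eqref{eq:UB} are of order $n_1(f)$
and~$n_2(f)$. So \eqref{eq:UB} is sharp in $\eps$, $\delta$, and $B$ simultaneously.
In contrast to~\eqref{eq:KNR}, the exponents do not involve~$q$:
any power-like decay of $\sigma_n(f)$ gives a cost of smaller order than~$\eps^{-2}$,
even if the variance is infinite.

\subsubsection*{Historical remarks.}
Two-stage sampling goes back to Stein~\cite{St45}, and the impossibility of
guarantees for unrestricted distributions to Bahadur and Savage~\cite{BS56}.
Cones were promoted by Hickernell and coauthors~\cite{CDHHZ14,HJLO13};
Krieg and Kritzer~\cite{KK24} give a general deterministic solvability theorem.
The closest work with a local cone condition is by Choi et al.~\cite{CDHT17}.
It treats deterministic approximation and minimization of univariate functions
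with bounded second derivative.

The gain of half an order by randomization is due to Bakhvalov~\cite{Ba59},
and the optimal dependence on~$\delta$ for Sobolev balls to Kunsch and
Rudolf~\cite{KR19}. To turn these results into a guarantee one has to know the
smoothness and the radius. Adaptive stratification is standard in
practice~\cite{PF90}. It was analyzed for smooth integrands by Carpentier and
Munos~\cite{CM12} and by Plaskota, Przyby\l owicz, and St\c epie\'n~\cite{PPS23},
whose automatic algorithm is justified asymptotically.
We know of no earlier method that has a non-asymptotic guarantee and attains the
optimal rate for unknown smoothness.

We use several known devices: subdivision by thresholding~\cite{BS67},
randomly shifted interpolation~\cite{He08}, unbiased random truncation of trees and
series~\cite{Kn75,RG15}, and clipping of summands in the spirit of
Catoni~\cite{Ca12}. The last step in the proof of Theorem~\ref{thm:char} is the
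classical argument of Gehring~\cite{Ge73} and of Coifman and Fefferman~\cite{CF74}.
Our two cost lower bounds localize those of~\cite{KNR19}.

\subsubsection*{Outlook.}
We do not determine whether the logarithm in the general bound for $q\ge2$ is needed,
nor the optimal cost for $q<2$ when $\sigma_n(f)$ decays more slowly than every power.
The family of all indicator functions of half-spaces lies in no local cone.
To cover such jumps one would have to compare the error on a cube with the error
on a larger concentric one.

\section{A locally adaptive algorithm and its analysis}\label{sec:UB}

In this section $f\in\Cone^r_{q,K}$, $r\ge1$, and $0<\delta\le1/8$.
We use Chernoff's bound in the following form. If $U$ is a sum of independent random
variables with values in $[0,M]$, then
\begin{equation}\label{eq:chernoff}
  \P\{U\le\tfrac12\E U\}\le\exp(-\E U/(8M)).
\end{equation}

\subsection{The general structure of the algorithm}

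The first stage finds a partition on which no cube can do much harm.
The second selects a threshold, and with it the sample size.
The third computes the integral.
The parameters $\eta,\theta\in(0,1)$, $k_0,L\ge1$, and $\eps_0>0$ are fixed later,
with $1/\eta\in\mathbb N$. We put
\[
  t_j:=2^{-j}\eps_0/L,\qquad j=0,1,2,\dots
\]
Each call of the following two subroutines uses new randomness.

\medskip\noindent
$\Fit(Q)$: Rescale $Q$ to~$G$. Fix points $x_i\in[0,\frac12)^d$ that are unisolvent
for~$\Pi_r$. Interpolate $f$ at the points $x_i+U$, with $U$ uniform on $[0,\frac12)^d$.
Do this five times and return the polynomial whose coefficients are the medians of the
five sets of coefficients.

\medskip\noindent
$\Bound(Q,P,k)$, for $P\in\Pi_r$ and $k\ge1$: Put $j:=\lceil4k\rceil$. Evaluate $|f-P|$
at $2j/\eta$ independent uniform points of~$Q$. Return $2|Q|$ times the $j$-th largest
value.

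\medskip
Given a cube~$Q$ and a threshold $0<t\le t_0$, an \emph{envelope} on~$Q$ is a random
family $(b_R)_{R\subseteq Q}$. It is defined from the top down,
starting with the formal value $b_{\wh Q}:=t_0$, by
\begin{equation}\label{eq:env}
\begin{aligned}
  s_R&:=\min\{t,b_{\wh R}\},\\
  v_R&:=\Bound\big(R,\Fit(R),\,k_0+2\log(b_{\wh R}/s_R)\big),\\
  b_R&:=\min\{b_{\wh R},\max\{v_R,\theta s_R\}\}.
\end{aligned}
\end{equation}
The numbers $b_R$ are positive and do not increase along any branch.
They are computed only when needed. Finally, let
\[
  \varphi(x):=x\,(1+\tfrac12\log x^{-1})^2\quad(0<x\le1),\qquad
  \varphi(0):=0,\qquad \varphi(x):=1\quad(x\ge1).
\]
This function is nondecreasing and concave, and
$\varphi(xy)\le\varphi(x)\varphi(y)$ for $x,y\in[0,1]$.

\begin{alg}\label{alg:main}\
\begin{enumerate}
\item Start with a queue containing~$G$. For the $i$-th cube $Q$ taken from the queue,
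  compute $P_Q:=\Fit(Q)$ and
  \begin{gather*}
    \beta_Q:=V_{\wh Q}+\int_Q|P_Q-P_{\wh Q}|\quad(\beta_G:=\infty),\qquad
    u_Q:=\min\{\beta_Q,\eps_0\}/t_0,\\
    V_Q:=\Bound\big(Q,P_Q,\,u_Q+2\log(i+1)\big).
  \end{gather*}
  If $V_Q>t_0$, append the children of~$Q$ to the queue. Otherwise put $Q$ into~$\Part$.
  Continue until the queue is empty.
\item In round $j=0,1,\dots$ generate new envelopes with threshold $t_j$ on all
  $Q\in\Part$, and count
  \[
    S_j:=\#\Part+\#\{R\mid b_R\ge t_j\}.
  \]
  Abandon the round as soon as the count exceeds $L4^j$.
  Let $J$ be the first round with $S_J\le L4^J$.
\item Put $t:=t_J$. For each $Q\in\Part$ take a new envelope with threshold~$t$ and,
  independently of it, polynomials $\wt P_R:=\Fit(R)$. Compute $Z_Q$ as follows.
  \begin{enumerate}[(a)]
  \item If $q\ge2$, sum over the maximal cubes $R\subseteq Q$ with $b_R<t$, using
    independent uniform points $X_R\in R$:
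    \[
      Z_Q:=\sum_R\Big(\int_R\wt P_R+|R|\,(f-\wt P_R)(X_R)\Big).
    \]
  \item If $q<2$, put $p_R:=\varphi(b_R/t)$, so that $p_{\wh Q}=1$. Visit~$Q$.
    Split a visited cube~$R$ with probability $p_R/p_{\wh R}$, and in that case
    visit all its children~$R'$. Put
    \[
      Z_Q:=\int_Q\wt P_Q+\sum_{R\text{ split}}\frac1{p_R}
      \Big(\sum_{R'}\int_{R'}\wt P_{R'}-\int_R\wt P_R\Big).
    \]
  \end{enumerate}
  Let $\bar Z_Q$ be the point of $[\int_QP_Q-2t_0,\int_QP_Q+2t_0]$ nearest to $Z_Q$.
  Return $\sum_{Q\in\Part}\bar Z_Q$.
\end{enumerate}
\end{alg}

For very rough integrands step 3(b) may run forever.
Theorem~\ref{thm:guarantee} takes care of this.

\subsection{Some properties of local cones}

Put $\varrho:=2^{-d(1-1/q)}<1$ and
\[
  N_Q(t):=1+\#\{R\subseteq Q\mid e(R)>t\},\qquad N(t):=N_G(t).
\]
Let $\Part_t$ be the family of maximal cubes with $e(Q)\le t$.

\begin{lem}\label{lem:cone}
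The following holds for every cube $Q$, also when $r=0$.
\begin{enumerate}[(a)]
\item There are constants $K_1>1$ and $\eta\in(0,1)$, with $1/\eta\in\mathbb N$,
  such that for all $P\in\Pi_r$ and $g=f-P$,
  \[
    \|g\|_{q,Q}\le K_1\|g\|_{1,Q},\qquad
    |\{x\in Q\mid |g(x)|\ge\tfrac12\|g\|_{1,Q}\}|\ge\eta|Q|.
  \]
\item Disjoint cubes $R\subseteq Q$ satisfy $\sum_Re(R)\le e(Q)$.
  If $R$ lies $j$ generations below~$Q$, then $e(R)\le K\varrho^je(Q)$.
\item For $t>0$ and $\lambda\ge1$ we have $N_Q(t)\le1+Ce(Q)/t$ and
  \[
    N_Q(t/\lambda)\le C\lambda N_Q(t),\qquad
    \sum_{R\subseteq Q}\min\{1,e(R)/t\}^2\le CN_Q(t).
  \]
\item $\Part_t$ is a partition of $G$ with $N(t)\le\#\Part_t\le2^dN(t)$, and
  $N(t)\asymp\min_n(n+\sigma_n(f)/t)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $P^*$ be the best $L_q$-approximation on~$Q$.
By equivalence of norms on~$\Pi_r$,
\[
  \|g\|_{q,Q}\le E_q(f,Q)+C\|P^*-P\|_{1,Q}\le(1+C)E_q(f,Q)+C\|g\|_{1,Q},
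\]
and $E_q(f,Q)\le K\|g\|_{1,Q}$. If the set in question has measure $\gamma|Q|$,
H\"older's inequality gives $\frac12\|g\|_{1,Q}\le\gamma^{1-1/q}\|g\|_{q,Q}$.

(b) For the first claim, restrict a best $L_1$-approximation on $Q$ to the cubes~$R$.
For the second, use $\int_R|f-P^*|\le(|R|/|Q|)^{1-1/q}\,|Q|\,E_q(f,Q)$.

(c) Choose $j_0$ with $K\varrho^{j_0}\le1/2$. By (b), a nested family of cubes with
$s<e(R)\le2s$ has at most $j_0$ members. So the subcubes of $Q$ with this property
split into $j_0$ families of disjoint cubes, and their number is at most $j_0e(Q)/s$.
Summing over $s=t,2t,4t,\dots$ proves the first bound.

The subcubes with $e(R)>t$ thus form a finite tree. The maximal subcubes with
$e(R)\le t$ partition~$Q$, and their number is $1+(2^d-1)(N_Q(t)-1)$.
The first bound, applied to each of them, gives the second.
The sum in the third is at most $N_Q(t)+\sum_{k\ge0}4^{-k}N_Q(2^{-k-1}t)$.

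(d) We have just counted $\Part_t$. For $n=\#\Part_t$ we have $\sigma_n(f)\le nt$.
Conversely, take a partition into $n$ cubes. Fewer than $n$ cubes strictly contain one
of its members, and every other cube lies in a member.
So (c) gives $N(t)\le n+C\sigma_n(f)/t$.
\end{proof}

In particular $n_1(f)\asymp\ell N(\eps)$. We take $\eta$ from part (a) and choose
$\theta$ and then $k_0$ such that
\begin{equation}\label{eq:param}
  \varphi(\theta)\le2^{-d-1},\qquad 1+\theta^{-2}\exp(-k_0)\le1/\varrho .
\end{equation}

\subsection{Estimating local errors}

\begin{lem}\label{lem:sub}
For $P\in\Pi_r$ write $D:=\int_Q|f-P|$, so that $D\ge e(Q)$.
\begin{enumerate}[(a)]
\item $P=\Fit(Q)$ uses at most $C$ function values and satisfies $\E D^2\le Ce(Q)^2$.
\item For fixed $P$, the number $v=\Bound(Q,P,k)$ uses at most $Ck$ function values and
  satisfies $\P\{v<D\}\le\exp(-k)$ and $\E v^2\le CD^2$. This also holds for $r=0$.
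\end{enumerate}
Hence $v=\Bound(Q,\Fit(Q),k)$ satisfies $\E v^2\le Ce(Q)^2$, even if $k$ depends on
the fit.
\end{lem}
\begin{proof}
(a) Let $Q=G$ and let $P^*$ be a best $L_1$-approximation.
Interpolation reproduces~$P^*$, and the shifted Lagrange polynomials have uniformly
bounded coefficients. So each coefficient of an interpolant differs from that of $P^*$
by at most $C\sum_i|f-P^*|(x_i+U)$, which has mean at most $Ce(G)$.
For the median of five copies the difference exceeds $\lambda e(G)$ with probability at
most $10(C/\lambda)^3$. This bounds the second moment.

(b) By Lemma~\ref{lem:cone}(a), the number of points with $2|Q|\,|f-P|\ge D$ has mean
at least~$2j$. By~\eqref{eq:chernoff} it is below $j$ with probability at most
$\exp(-j/4)$. Markov's inequality and a union bound give
\[
  \P\{v>\lambda D\}\le\binom{2j/\eta}{j}\Big(\frac2\lambda\Big)^j
  \le\Big(\frac{12}{\eta\lambda}\Big)^j .
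\]
Since $j\ge4$, the bound on $\E v^2$ follows.
\end{proof}

Most cubes of an envelope receive only a bounded number of nodes, so some local errors
will be underestimated. The next lemma shows that these mistakes do not accumulate.

\begin{lem}\label{lem:env}
If $e(Q)\le t_0$, every envelope on $Q$ satisfies $\E(e(R)/b_R)^2\le C$
for all $R\subseteq Q$.
\end{lem}
\begin{proof}
Assume $e(R)>0$. If $v_R\ge e(R)$, then $b_R\ge\min\{b_{\wh R},e(R)\}$.
Given $b_{\wh R}$, the opposite event has probability at most
$\exp(-k_0)(s_R/b_{\wh R})^2$, and always $b_R\ge\theta s_R$.
By~\eqref{eq:param},
\[
  \E b_R^{-2}\le e(R)^{-2}+\varrho^{-1}\E b_{\wh R}^{-2}.
\]
Let $R=R_0\subset R_1\subset\dots\subset R_j=Q$ be the chain of ancestors.
We have $e(R)\le K\varrho^ie(R_i)$ and $e(R)\le K\varrho^jt_0$. Iteration gives
\[
  e(R)^2\,\E b_R^{-2}\le K^2\sum_{i=0}^j\varrho^{i}+K^2\varrho^{j-1}\le C .\qedhere
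\]
\end{proof}

In Stage~1 put $D_Q:=\int_Q|f-P_Q|$. We call a processed cube \emph{bad} if $V_Q<D_Q$,
and \emph{good} otherwise. A good $Q\in\Part$ satisfies $e(Q)\le D_Q\le t_0$.

\begin{prop}[First stage]\label{prop:stage1}
The number $I$ of processed cubes satisfies $\E I^2\le CN(t_0)^2$.
With probability at least $1-2\exp(-L)$,
\begin{equation}\label{eq:bad}
  \sum_{Q\in\Part\text{ bad}}(D_Q+2t_0)\le3\eps_0 .
\end{equation}
\end{prop}
\begin{proof}
Given the past, a processed cube $Q$ is subdivided with probability at most
$C\min\{1,e(Q)/t_0\}^2$. The sum of these bounds over all cubes is some
$\mu\le CN(t_0)$. Thus at any time the conditional mean of the number of future
subdivisions is at most~$\mu$. So the total number $S$ of subdivisions satisfies
$\E S^2\le\mu+2\mu^2$, and $I=1+2^dS$.

For the $i$-th cube, given the past and $P_Q$, Lemma~\ref{lem:sub}(b) shows that
$\exp(u_Q\ind\{Q\text{ bad}\})$ has mean at most $1+(i+1)^{-2}$. Hence
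\[
  \E\exp\Big(\sum_{Q\text{ bad}}u_Q\Big)\le\prod_{i\ge1}(1+(i+1)^{-2})\le2 .
\]
With probability at least $1-2\exp(-L)$ the sum is therefore less than $L=\eps_0/t_0$.
Then no bad cube has $\beta_Q\ge\eps_0$. In particular $G$ is good, and
$\sum_{Q\text{ bad}}\beta_Q\le\eps_0$.
Since $\beta_Q\ge V_{\wh Q}>t_0$, there are at most $L$ bad cubes.

For a bad $Q\in\Part$ let $R\supseteq Q$ be the largest cube such that all cubes
between $Q$ and $R$ are bad. Its parent exists and is good. On $Q$ we have
\[
  |f-P_Q|\le|f-P_{\wh R}|+\sum_{Q\subseteq R'\subseteq R}|P_{R'}-P_{\wh{R'}}| .
\]
Integrate over $Q$ and sum over the bad members of~$\Part$, which are disjoint.
Since $\int_R|f-P_{\wh R}|\le V_{\wh R}$, the result is at most
$\sum_{R'\text{ bad}}\beta_{R'}\le\eps_0$.
\end{proof}

\subsection{Determining the sample size}

In the next two propositions we condition on Stage~1.

\begin{prop}[Second stage]\label{prop:stage2}
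With probability at least $1-2\exp(-L)$, Stage~2 does not stop in a round $j$ for which
$\sum_{Q\in\Part\text{ good}}N_Q(t_j)>CL4^j$.
\end{prop}
\begin{proof}
Let $Q\in\Part$ be good. By Lemma~\ref{lem:env} there is $C_1\ge1$ such that
in round~$j$ every $R\subseteq Q$ with $e(R)>C_1t_j$ satisfies $\P\{b_R\ge t_j\}\ge1/2$.
Let $m_Q:=N_Q(C_1t_j)-1$ be the number of these cubes, and let $U_Q$ count those among
them with $b_R\ge t_j$. The $U_Q$ are independent and $\E U_Q\ge m_Q/2$.
By Lemma~\ref{lem:cone}(c), $U_Q\le m_Q\le C_22^j$ with some $C_2\ge1$.

Suppose that $\sum m_Q\ge16C_2L4^j$. Stopping in round $j$ requires $\sum U_Q\le L4^j$.
By~\eqref{eq:chernoff} this has probability at most $\exp(-L2^j)$,
and the sum of these bounds over $j$ is at most $2\exp(-L)$.
If the algorithm stops in any other round, then
\[
  \sum_{Q\text{ good}}N_Q(C_1t_j)\le\#\Part+16C_2L4^j\le(1+16C_2)L4^j .
\]
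Lemma~\ref{lem:cone}(c) allows us to replace $C_1t_j$ by $t_j$.
\end{proof}

The next bound has the same form for all $q>1$.
This is why $q$ disappears from the exponents.

\begin{prop}[Third stage]\label{prop:stage3}
Let $Q\in\Part$ be good and fix $t\le t_0$. The definition of $Z_Q$ can be extended to
the event that step 3(b) does not terminate on~$Q$, in such a way that
\[
  \E Z_Q=\int_Qf,\qquad \E\Big(Z_Q-\int_Qf\Big)^2\le Ct^2N_Q(t).
\]
\end{prop}
\begin{proof}
Let $q\ge2$. Since $b_R\ge t$ implies $v_R\ge t$, the expected number of such cubes is
at most $CN_Q(t)$. So the cubes in step 3(a) form a finite partition of~$Q$.
Given the envelope, the summands are independent and unbiased.
By Lemmas~\ref{lem:cone}(a) and~\ref{lem:sub}(a) their variances are at most $Ce(R)^2$.
By Lemma~\ref{lem:env} the mean squared error is at most
\[
  C\sum_{R\subseteq Q}e(R)^2\,\P\{b_R<t\}
  \le C\sum_{R\subseteq Q}\min\{e(R),t\}^2\le Ct^2N_Q(t).
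\]

Let $q<2$. Put $w_R:=\ind\{R\text{ split}\}/p_R$ and $w_{\wh Q}:=1$.
If finitely many cubes are split, summation by parts gives
\begin{equation}\label{eq:series}
  Z_Q-\int_Qf=\sum_{R\subseteq Q}(w_R-w_{\wh R})\int_R(f-\wt P_R).
\end{equation}
Order the cubes by generation. Given the envelope and the fits, the variables
$w_R-w_{\wh R}$ are martingale differences with second moments
$1/p_R-1/p_{\wh R}\le\ind\{b_R<t\}/p_R$. The fits are independent of the envelope.
So the terms of~\eqref{eq:series} are centered and orthogonal, with second moments at
most
\[
  Ce(R)^2\,\E\frac{\ind\{b_R<t\}}{\varphi(b_R/t)} .
\]
If $e(R)>t$, we bound the fraction by $(t/b_R)^2$, and Lemma~\ref{lem:env} gives~$Ct^2$.
If $2^{-k-1}t<e(R)\le2^{-k}t$ with $k\ge0$, monotonicity and concavity bound the fraction
by $(1+e(R)/b_R)/\varphi(e(R)/t)$. The lemma then gives $Ct^22^{-k}(k+1)^{-2}$,
and there are at most $C2^kN_Q(t)$ such cubes.
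Hence the series converges in~$L_2$, with second moment at most $Ct^2N_Q(t)$.
We take \eqref{eq:series} as the definition of $Z_Q$ in general.
\end{proof}

By Lemma~\ref{lem:cone}(a) we have $\|f-\int f\|_q\le K_1\|f-\int f\|_1$, so the
algorithm of~\cite{KNR19} applies to~$f$. Let $A^{\eps,\delta}$ run that algorithm,
with parameters $(\eps,\delta/2)$, in parallel with Algorithm~\ref{alg:main}.
The two take turns in evaluating~$f$, and the first answer is returned.
By~\eqref{eq:KNR} the expected cost is finite on the whole cone.

\begin{thm}\label{thm:guarantee}
Let $r\ge1$, $1<q<\infty$, $K\ge1$, $\eps>0$, and $0<\delta\le1/8$.
Choose $L:=\log(12/\delta)$ and $\eps_0:=\eps/C_*$ with a suitable constant $C_*\ge1$.
Then $A^{\eps,\delta}$ is $(\eps,\delta)$-approximating on~$\Cone^r_{q,K}$.
\end{thm}
\begin{proof}
It suffices to show that Algorithm~\ref{alg:main} returns a wrong answer with probability
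at most $6\exp(-L)=\delta/2$. Condition on an outcome of the first two stages for which
the conclusions of Propositions~\ref{prop:stage1} and~\ref{prop:stage2} hold.
By~\eqref{eq:bad} the bad cubes contribute at most $3\eps_0$ to the error.

For good $Q\in\Part$ put $Y_Q:=(Z_Q-\int_Qf)/t_0$ and
$\bar Y_Q:=(\bar Z_Q-\int_Qf)/t_0$. The $Y_Q$ are independent and centered, and
\[
  \sum\E Y_Q^2\le C4^{-J}\sum N_Q(t_J)\le C_3L .
\]
Since $|\int_Q(f-P_Q)|\le t_0$, clipping has no effect if $|Y_Q|\le1$, and
$|\bar Y_Q|\le\min\{3,|Y_Q|\}$. In particular $|\bar Y_Q-Y_Q|\le Y_Q^2$.
From $\exp(y)\le1+y+2y^2$ for $|y|\le3$ we get
$\E\exp(\pm\bar Y_Q)\le1+3\E Y_Q^2$. Therefore
\[
  \P\Big\{\Big|\sum\bar Y_Q\Big|>(3C_3+1)L\Big\}\le2\exp(-L).
\]
Since $Lt_0=\eps_0$, we may take $C_*:=3C_3+4$.
\end{proof}

\subsection{Estimates on the cost}

Put
\[
  W_j:=(j+1)\,\#\Part+\sum_{i=0}^jN(t_i),\qquad
  \Phi(t):=\begin{cases}0&\text{if }q\ge2,\\
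  \sum_R\varphi(e(R)/t)&\text{if }q<2.\end{cases}
\]
We have $\log(T+I)\le\log(T+N(t_0))+\sqrt{I/N(t_0)}$. So
Proposition~\ref{prop:stage1} implies
\begin{equation}\label{eq:Ilog}
  \E\,I\log^k(T+I)\le CN(t_0)\log^k(T+N(t_0))\qquad\text{for }T\ge1,\ k=1,2.
\end{equation}
The same bound holds with $\#\Part\le I$ in place of~$I$.

\begin{lem}\label{lem:cost}
\begin{enumerate}[(a)]
\item The expected cost of Stage~1 is at most
  \[
    CN(t_0)\log(1+N(t_0))+C\sum_{i\ge0,\;2^i\le L}2^iN(2^it_0).
  \]
\item Given Stage~1, round $j$ of Stage~2 has expected cost at most $CW_j$.
  Its cost never exceeds $C(j+1)L4^j$.
  Stage~3 with $J=j$ has expected cost at most $C(W_j+\Phi(t_j))$.
\item Let $j_*$ be the least $j\ge0$ with $\#\Part+N(t_j)\le L4^j$. Given Stage~1,
  \[
    \P\{J\ge j_*+i\}\le C4^{-i}\quad(i\ge0),\qquad
    L4^{j_*}\le C(\ell+\#\Part+n_2(f)).
  \]
\end{enumerate}
\end{lem}
\begin{proof}
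(a) The cost is at most $CI\log(1+I)+C\sum u_Q$, and $u_G=L$.
For a child $Q$ of a subdivided cube~$R$ we have $\beta_Q\le V_R+D_R+D_Q$.
By Lemma~\ref{lem:sub} and the Cauchy--Schwarz inequality,
\[
  \E\,u_Q\ind\{R\text{ subdivided}\}
  \le C\min\Big\{L,\frac{e(R)}{t_0},\frac{e(R)^2}{t_0^2}\Big\}.
\]
The cubes with $e(R)\le t_0$ contribute at most $CN(t_0)$. For the others use
$\min\{L,x\}\le2\sum_{1\le 2^i\le L}2^i\ind\{x>2^i\}$, which holds for $x>1$.

(b) Computing $b_Q$ for $Q\in\Part$ costs at most $C(j+1)$.
If $b_R\ge t_j$, then $b_R\le\min\{v_R,t_0\}$. So the children of $R$ cost at most
\[
  C(1+\log(b_R/t_j))\le C\,\#\{0\le i\le j\mid v_R\ge t_i\}.
\]
Moreover $\sum_R\P\{v_R\ge t_i\}\le CN(t_i)$. This proves the bound $CW_j$, also for
step~3(a). The second bound holds because the round is abandoned in time.

In step 3(b), each split cube with $b_R<t$ causes only a bounded additional cost.
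The expected number of split cubes is $\sum\E p_R$. By~\eqref{eq:env}
and~\eqref{eq:param},
\[
  p_R\le\varphi(v_R/t)+2^{-d-1}p_{\wh R}.
\]
Concavity gives $\E\varphi(v_R/t)\le C\varphi(e(R)/t)$.
Sum over finitely many generations, where each cube occurs at most $2^d$ times as a parent,
and absorb the last term. In the limit we get $\sum\E p_R\le C(\#\Part+\Phi(t))$.

(c) By Lemma~\ref{lem:cone}(c) the index $j_*$ exists, and
\[
  \E S_{j_*+i}\le\#\Part+CN(t_{j_*+i})\le C2^iL4^{j_*}.
\]
So round $j_*+i$ is abandoned with probability at most $C2^{-i}$.
The rounds are independent, which proves the first claim.
If $j_*\ge1$, put $y:=L4^{j_*-1}$. Then $1/t_{j_*-1}=\sqrt{Ly}/\eps_0$, and by
Lemma~\ref{lem:cone}(d), for every~$n$,
\[
  y<\#\Part+N(t_{j_*-1})\le\#\Part+C\big(n+\sigma_n(f)\sqrt{Ly}/\eps_0\big).
\]
Solving for $y$ gives the second claim, since $L\asymp\ell$ and $\eps_0\asymp\eps$.
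\end{proof}

\begin{thm}\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:guarantee}, let $f\in\Cone^r_{q,K}$.
\begin{enumerate}[(a)]
\item If $q\ge2$, then
  $\bar n(A^{\eps,\delta},f)\le C\,(n_1(f)+n_2(f))\log(n_1(f)+n_2(f))$.
\item Let $q>1$ be arbitrary. If $\sigma_n(f)\le Bn^{-a}$ for all $n$, with $a>0$,
  and $x:=\max\{1,B/\eps\}$, then
  \[
    \bar n(A^{\eps,\delta},f)\le C_a\big(\ell\,x^{1/(a+1)}+(\ell x^2)^{1/(2a+1)}\big).
  \]
\end{enumerate}
\end{thm}
\begin{proof}
It suffices to bound the cost of Algorithm~\ref{alg:main}.
We have $W_{j_*+i}\le C2^iW_{j_*}$ and $\Phi(t_{j_*+i})\le2^i\Phi(t_{j_*})$.
By Lemma~\ref{lem:cost}(b) and (c), Stage~3 and the rounds after $j_*$ together have
conditional expected cost at most $C(W_{j_*}+\Phi(t_{j_*}))$. Write $y:=L4^{j_*}$.

(a) Both $W_{j_*}$ and the cost of the rounds up to $j_*$ are at most
$C(j_*+1)y\le Cy\log y$. By Lemma~\ref{lem:cone}(c),
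$2^iN(2^it_0)\le CLN(\eps_0)\le Cn_1(f)$ whenever $1\le2^i\le L$.
Also $\ell\le n_1(f)$. Now apply Lemma~\ref{lem:cost}(a), (c) and~\eqref{eq:Ilog}.

(b) Let $\gamma:=1/(a+1)\in(0,1)$ and $T:=\ell x^\gamma+(\ell x^2)^{1/(2a+1)}$.
Then $n_2(f)\le CT$. For $t\le\eps$, Lemma~\ref{lem:cone}(d) gives
$N(t)\le C(x\eps/t)^\gamma$, and hence
\[
  \Phi(t)\le N(t)+\sum_{k\ge0}\varphi(2^{-k})N(2^{-k-1}t)\le C_a(x\eps/t)^\gamma .
\]
Summing geometric series, we find that Stages 2 and 3 have conditional expected cost at
most
\[
  C_a\big((j_*+1)^2\,\#\Part+(x\eps/t_{j_*})^\gamma\big).
\]
Here $y\le C(T+\#\Part)$, and
\[
  (x\eps/t_{j_*})^\gamma\le C(\ell x^2y)^{1/(2a+2)}
  \le C(T^{2a+1}y)^{1/(2a+2)}\le C(T+y).
\]
The sum in Lemma~\ref{lem:cost}(a) is at most $C_a\ell x^\gamma$.
By~\eqref{eq:Ilog} the total expected cost is thus at most
$C_a\big(T+(\ell x)^\gamma\log^2(\ell x)\big)$.
Finally, with $\vartheta:=(1-\gamma)/2$,
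\[
  T\ge(\ell x^\gamma)^{1-\vartheta}\,x^{2\vartheta/(2a+1)} .
\]
On the right both $\ell$ and $x$ have exponents strictly larger than~$\gamma$.
So the logarithmic term is at most $C_aT$.
\end{proof}

\begin{rem}[Examples]\label{rem:examples}
All polynomials up to a given degree lie in a common local cone.
By Taylor's formula, every $f\in C^r([0,1]^d)$ whose $r$-th derivative vanishes nowhere
lies in some local cone. Singular integrands are treated in Section~\ref{sec:adapt}.
For $d=r=1$, let $h_Q$ be the Haar functions with values $\pm1$, and let
$f=\sum_Q\pm|Q|^ah_Q$ with arbitrary signs. Khintchine's inequality gives
$E_q(f,Q)\asymp E_1(f,Q)\asymp|Q|^a$. So $\sigma_n(f)\asymp n^{-a}$, and every $a>0$ occurs.

If $f\in\Cone^r_{q,K}$ happens to lie in $W^s_1(G)$ with an integer $1\le s\le r$,
uniform partitions give $a=s/d$. For fixed~$\delta$ the cost is then
$O(\eps^{-1/(s/d+1/2)})$. On the full unit ball of $W^s_1$ with $s>d$, the optimal order
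is $\eps^{-d/s}$, see~\cite{KR19}.
\end{rem}

\section{Lower bounds}\label{sec:LB}

\subsection{Algorithms, invariant classes, and solvability}

We admit all general randomized algorithms in the sense of~\cite[Section~3.1]{KNR19}.
The next node, the decision to stop, and the output are measurable functions of a
random element and of the values seen so far. Integrands are Borel functions.

\begin{defi}
An algorithm has \emph{finite precision} if with each node $x$ it chooses some $\zeta>0$
and receives $f(x)$ rounded to a nearest multiple of~$\zeta$.

A nonempty class $\mathcal F$ of integrable functions is \emph{$r$-invariant}
if together with $f$ it contains
\begin{itemize}
\item $\lambda f+P$ for all $\lambda\ge0$ and $P\in\Pi_r$;
\item $f\circ T_Q$ for all cubes $Q$, where $T_Q$ is the homothety from $G$ onto~$Q$;
\item every function that equals $f$ almost everywhere.
\end{itemize}
\end{defi}

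Each $\Cone^r_{q,K}$ is $r$-invariant. Finite precision is assumed only in the next
theorem. The numbers $\zeta$ may be arbitrarily small and chosen adaptively.

\begin{thm}[Characterization of solvability]\label{thm:char}
Let $r\ge0$ and let $\mathcal F$ be $r$-invariant. The following are equivalent.
\begin{enumerate}[(i)]
\item For some $\eps>0$ and some $\delta<1/2$, an algorithm of finite precision
  $(\eps,\delta)$-approximates $\int|f|$ on~$\mathcal F$.
\item $\mathcal F\subseteq\Cone^r_{q,K}$ for some $q>1$ and some $K$.
\item Both $\int f$ and $\int|f|$ are solvable on $\mathcal F$ with algorithms of finite
  precision.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (iii) implies (i). Assume (ii) and use the precision $\zeta=\eps$ throughout.
Rounding changes $v=\Bound(G,0,k)$ by at most~$\eps$. For large $k$,
Lemmas~\ref{lem:cone}(a) and~\ref{lem:sub}(b) therefore yield an upper bound
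on~$\|f\|_q$ that is valid with probability at least $1-\delta/2$.
The law of large numbers is uniform on balls of~$L_q$. So from this bound we can choose
a sample size for which the sample mean of $f$, or of $|f|$, has error at most $\eps/2$
with probability at least $1-\delta/2$. Rounding adds at most $\eps/2$. This proves (iii).

Now assume (i), and run the algorithm on the zero function.
There are $n_0$, $\zeta_0>0$, and an event $\Omega_0$ with $\P(\Omega_0)>1/2$, on which
the output is at most $\eps$, at most $n_0$ nodes are used, and all precisions are at
least~$\zeta_0$. Define a finite measure by
\[
  \nu(B):=\E\big[\ind_{\Omega_0}\,\#\{\text{nodes in }B\}\big].
\]
By the Lebesgue decomposition there are a null set $Z$ and $\eta_0\in(0,1)$ such that
$|B|\le\eta_0$ implies $\nu(B\setminus Z)\le1/2-\delta$.

Let $f\in\mathcal F$ with $\|f\|_1=3\eps$, and put $B:=\{|f|\ge\zeta_0/2\}$.
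Suppose that $|B|\le\eta_0$. On the input $f\ind_{G\setminus Z}\in\mathcal F$ the
algorithm then receives only zeros and returns at most $\eps$, with probability at least
$\P(\Omega_0)-\nu(B\setminus Z)>\delta$. This contradicts (i), so $|B|>\eta_0$.

Put $c_2:=\min\{1,\zeta_0/(6\eps)\}$. By invariance, for all $f\in\mathcal F$ and
$P\in\Pi_r$, the function $w:=|f-P|$ and its averages $w_R:=\|w\|_{1,R}$ satisfy
\begin{equation}\label{eq:Ainf}
  |\{x\in R\mid w(x)\ge c_2w_R\}|\ge\eta_0|R|\qquad\text{for all cubes }R.
\end{equation}
This is a form of the dyadic $A_\infty$ condition. We finish as in~\cite{CF74,Ge73}.

Fix $Q$ with $w_Q>0$, and let $\lambda\ge w_Q$. The maximal cubes $R\subset Q$ with
$w_R>\lambda$ cover $Q\cap\{w>\lambda\}$ up to a null set, and they satisfy
$w_R\le2^d\lambda$. By~\eqref{eq:Ainf},
\[
  \int_{Q\cap\{w>\lambda\}}w\le2^d\eta_0^{-1}\lambda\,|Q\cap\{w>c_2\lambda\}| .
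\]
Let $s:=2^{-d-1}\eta_0c_2^2$. Multiply by $s\lambda^{s-1}$ and integrate over
$w_Q\le\lambda\le M$. For $I_M:=\int_Qw\min\{w,M\}^s<\infty$ this gives
\[
  I_M-|Q|\,w_Q^{1+s}\le s\,2^d\eta_0^{-1}c_2^{-2}I_M=\tfrac12I_M .
\]
Letting $M\to\infty$ we obtain $\|w\|_{1+s,Q}\le2\|w\|_{1,Q}$.
Take for $P$ a best $L_1$-approximation on~$Q$. It follows that
$\mathcal F\subseteq\Cone^r_{1+s,2}$.
\end{proof}

\begin{rem}
Finite precision cannot be dropped. The functions that are almost everywhere equal to a
polynomial, of any degree, form an invariant class. It lies in no local cone, as
$x_1^m$ with $m\to\infty$ shows. With exact values, however, one identifies such a
function almost surely: interpolate at random points with increasing degree, and test
each interpolant at a new random point.

For classes of signed functions, the theorem does not characterize the solvability of
$\int f$ alone.
\end{rem}

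\subsection{The least cost for a given integrand}

From now on function values are exact, $r\ge1$, and $0<\delta\le1/8$.
Let $M_Qg(x)$ be the supremum of $\|g\|_{1,R}$ over all cubes with $x\in R\subseteq Q$.
Doob's inequality states that $\|M_Qg\|_{q,Q}\le q'\|g\|_{q,Q}$, where $q'=q/(q-1)$.
Put $\kappa:=1/(2^{d+2}q'K)$.

\begin{lem}\label{lem:perturb}
Let $f\in\Cone^r_{q,K_0}$ with $1\le K_0\le K$, and let $t>0$.
Suppose that $|h|\le\kappa t/|Q|$ on each $Q\in\Part_t$.
Then every cube $R$ with $e(f,R)>t$ satisfies
\[
  \tfrac34e(f,R)\le e(f+h,R)\le\tfrac54e(f,R),\qquad
  E_q(f+h,R)\le2K_0E_1(f+h,R).
\]
\end{lem}
\begin{proof}
Let $P$ be the best $L_q$-approximation of $f$ on $R$.
If $Q\in\Part_t$ meets $R$, then $\wh Q\subseteq R$ and
$t<e(f,\wh Q)\le\int_{\wh Q}|f-P|$. Hence $|h|\le\kappa2^dM_R(f-P)$ on~$R$, and
\[
  \|h\|_{1,R}\le\|h\|_{q,R}\le\kappa2^dq'E_q(f,R)\le\tfrac14E_1(f,R).
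\]
Both claims follow from the triangle inequality.
\end{proof}

Let $c_0:=E_1(\ind_{Q'},G)>0$ for a child $Q'$ of~$G$. By symmetry it does not matter
which child is taken. Put $C_0:=1+4/c_0$, so that $C_0\ge2$.

\begin{thm}[Least cost at a single integrand]\label{thm:instance}
Let $K\ge C_0$ and $f\in\Cone^r_{q,K/C_0}$. Then
\[
  c\,n_1(f)\le\inf_A\bar n(A,f)\le C\,n_1(f),
\]
where $A$ ranges over all $(\eps,\delta)$-approximating algorithms on $\Cone^r_{q,K}$.
The upper bound holds for every $f\in\Cone^r_{q,K}$.
\end{thm}
\begin{proof}
\emph{Lower bound.}
Put $K_0:=K/C_0$ and $t:=3\cdot2^d\eps/\kappa$. Fix $Q\in\Part_t$, and put
$H:=\kappa t/|Q|$. For $s>0$ let $\mathcal M$ consist of the maximal cubes $R\subseteq Q$
that have diameter less than $s$ and satisfy $E_1(f,R)\le c_0H/2$.
By Lebesgue's differentiation theorem they cover $Q$ up to a null set.
In each of them choose a child, uniformly and independently. Let $h:=H$ on the chosen
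children and $h:=0$ elsewhere. Then $\int h=2^{-d}H|Q|=3\eps$.

We check that $f+h\in\Cone^r_{q,K}$. For $R\supsetneq Q$ use Lemma~\ref{lem:perturb}.
If $R$ is disjoint from $Q$, or strictly contained in a member of~$\mathcal M$, then $h$
is constant on~$R$. Any other $R$ is, up to a null set, a union of members
of~$\mathcal M$. On each of these, $E_1(f+h,\cdot)\ge c_0H/2$, so the same holds on~$R$.
Thus
\[
  E_q(f+h,R)\le K_0E_1(f,R)+H\le K_0E_1(f+h,R)+2K_0H\le K\,E_1(f+h,R).
\]

Run $A$ on~$f$, and let $\nu_Q$ be the number of nodes in~$Q$.
Let $\Omega_s$ be the event that the answer is correct and distinct nodes have distance
at least~$s$. Given a run in $\Omega_s$, the function $h$ vanishes at all its nodes with
probability at least $2^{-\nu_Q}$. In that case $A$ gives the same answer for $f+h$,
and this answer is wrong. By Fubini's theorem,
$\E[2^{-\nu_Q}\ind_{\Omega_s}]\le\delta$. Letting $s\to0$ gives
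\begin{equation}\label{eq:miss}
  \E\big[2^{-\nu_Q}\ind\{A(f)\text{ is correct}\}\big]\le\delta .
\end{equation}
The answer is correct with probability $p\ge7/8$. Jensen's inequality yields
$\E\nu_Q\ge p\log_2(p/\delta)\ge\ell$. Summing over $Q$ and using
Lemma~\ref{lem:cone}, we obtain
\begin{equation}\label{eq:LB1}
  \bar n(A,f)\ge\ell\,\#\Part_t\ge c\,n_1(f).
\end{equation}

\emph{Upper bound.}
For $Q\in\Part_\eps$ let $P_Q$ now be the best $L_q$-approximation of $f$ on~$Q$. Define
\[
  w:=\eps/|Q|+M_Q(f-P_Q)\quad\text{on }Q.
\]
Doob's inequality gives $\int_Gw\le(1+q'K)\,\eps\,\#\Part_\eps\le C\eps N(\eps)$.
We claim that there is $c_1>0$ such that, for all $g\in\Cone^r_{q,K}$ and
$B:=\{g\ne f\}$,
\begin{equation}\label{eq:cert}
  \int_Bw\le c_1\eps\quad\Longrightarrow\quad\|g-f\|_1\le\eps .
\end{equation}
Take $c_1\le\eta/2$. Then $|B\cap Q|\le\frac\eta2|Q|$ for each $Q\in\Part_\eps$.
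The maximal cubes $R\subset Q$ with $|B\cap R|>\frac\eta2|R|$ cover $B\cap Q$ up to a
null set. Their parents lie in $Q$ and satisfy $|B\cap\wh R|\le\frac\eta2|\wh R|$.
Apply Lemma~\ref{lem:cone}(a) to $g-P_Q$ on $\wh R$. A part of measure at least
$\frac\eta2|\wh R|$ of the set obtained there lies outside~$B$. So
$\|f-P_Q\|_{1,\wh R}\ge\frac\eta4\|g-P_Q\|_{1,\wh R}$, and
\[
  \int_R|g-f|\le C|R|\,\|f-P_Q\|_{1,\wh R}\le C|R|\inf_Rw\le C\int_{B\cap R}w .
\]
Summing and decreasing $c_1$ proves~\eqref{eq:cert}.

Now draw $\lceil\log(2/\delta)\int_Gw/(c_1\eps)\rceil$ independent nodes with density
proportional to~$w$. If the input agrees with $f$ at all of them, return $\int f$.
Otherwise run $A^{\eps,\delta/2}$. By~\eqref{eq:cert} this algorithm is
$(\eps,\delta)$-approximating on $\Cone^r_{q,K}$. Its cost at $f$ is at most
$C\ell N(\eps)$.
\end{proof}

\subsection{Worst case complexity near a given integrand}

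The last algorithm has $f$ built in. To exclude this advantage we use a neighborhood,
as is usual in local minimax theory:
\[
  \mathcal U(f):=\{g\in\Cone^r_{q,K}\mid
  \tfrac34e(f,Q)\le e(g,Q)\le\tfrac54e(f,Q)\text{ for all cubes }Q\}.
\]
On $\mathcal U(f)$ the quantities $\sigma_n$, $n_1$, and $n_2$ vary only by bounded
factors.

\begin{thm}\label{thm:local}
Let $K\ge C_0$ and $f\in\Cone^r_{q,K/C_0}$. Every $(\eps,\delta)$-approximating
algorithm $A$ on $\Cone^r_{q,K}$ satisfies
\[
  \sup_{g\in\mathcal U(f)}\bar n(A,g)\ge c\,(n_1(f)+n_2(f)).
\]
\end{thm}
\begin{proof}
Let $\bar n$ be the supremum, and assume that it is finite.
By~\eqref{eq:LB1} we have $\bar n\ge\ell$ and $\bar n\ge cn_1(f)$.
Put $t:=\eps/\sqrt{\ell\bar n}$ and $m:=\#\Part_t$. It suffices to prove
$m\le C\bar n$, because $\sigma_m(f)\le mt$ then gives
$n_2(f)\le m+m^2/\bar n\le C\bar n$.

We may assume $m\ge\max\{32,\kappa^{-2}\}\,\bar n$. For signs $\xi_Q=\pm1$ put
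\[
  g:=f+\kappa t\sum_{Q\in\Part_t}\xi_Q\,\ind_Q/|Q| .
\]
The perturbation is constant on every cube with $e(f,\cdot)\le t$.
So $g\in\mathcal U(f)$ by Lemma~\ref{lem:perturb}.

Let $\alpha:=\sqrt{8\ell/m}\le1/2$. Consider the two hypotheses that the signs are
independent with mean $+\alpha$, or with mean~$-\alpha$.
By Hoeffding's inequality, under the respective hypothesis $\pm\sum\xi_Q\ge\alpha m/2$,
except with probability at most $\exp(-\alpha^2m/8)=\delta$. Further,
$\kappa t\alpha m/2=\kappa\eps\sqrt{2m/\bar n}>\eps$.
So the sign of $A(g)-\int f$ is a test with both error probabilities at most~$2\delta$.

Each function value reveals at most one new sign, and the new signs are i.i.d.,
however the nodes are chosen. Wald's inequality~\cite{Wa45}, see also
\cite[Section~3.3]{KNR19}, states that for a sequential test with error probabilities at
most $\delta'<1/2$, the expected sample size times the Kullback--Leibler divergence of
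one observation is at least $(1-2\delta')\log((1-\delta')/\delta')$. Hence
\[
  \bar n\,\alpha\log\frac{1+\alpha}{1-\alpha}
  \ge(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac\ell4 .
\]
The left side is at most $3\alpha^2\bar n=24\ell\bar n/m$. So $m\le96\bar n$.
\end{proof}

Together with Theorem~\ref{thm:cost} this gives the announced optimality.

\begin{cor}\label{cor:opt}
Let $r\ge1$, $K\ge C_0$, $f\in\Cone^r_{q,K/C_0}$, $\eps>0$, and $0<\delta\le1/8$.
Compare the $(\eps,\delta)$-approximating algorithms on $\Cone^r_{q,K}$ by their
largest expected cost on~$\mathcal U(f)$.
\begin{enumerate}[(a)]
\item If $\lambda Bn^{-a}\le\sigma_n(f)\le Bn^{-a}$ for all $n$, with $a,\lambda>0$, then
  $A^{\eps,\delta}$ is optimal up to a factor that depends only on $d,r,q,K,a,\lambda$.
\item If $q\ge2$, then $A^{\eps,\delta}$ is optimal up to the factor
  $C\log(n_1(f)+n_2(f))$.
\end{enumerate}
\end{cor}

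\begin{rem}
For integrands as in (a) this settles the question from~\cite{KNR19} about particular
inputs. If $\delta$ is so small that $n_1(f)\ge n_2(f)$, then $A^{\eps,\delta}$ is optimal
at $f$ itself, up to a constant, even against algorithms designed for~$f$.
For fixed $\delta$ and $\eps\to0$, no algorithm has this property on all of
$\mathcal U(f)$. By Theorems~\ref{thm:instance} and~\ref{thm:local}, every algorithm
loses a factor $c\,n_2(f)/n_1(f)\to\infty$ at some $g\in\mathcal U(f)$.
\end{rem}

\subsection{The role of adaption}\label{sec:adapt}

On the cones of~\cite{KNR19} it suffices to adapt the sample size.
On local cones the nodes have to be adapted as well.
Let $0<\alpha<d/q$ and $f_z(x):=|x-z|^{-\alpha}$, with $f_z(z):=0$.
In the following, constants may also depend on~$\alpha$.

\begin{cor}
Let $r\ge1$, $\delta=1/8$, $0<\eps\le1$, and let $K$ be sufficiently large. Then
$f_z\in\Cone^r_{q,K}$ for all $z\in G$, and
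\[
  \sup_{z\in G}\bar n(A^{\eps,\delta},f_z)\le C\eps^{-1/(r/d+1/2)} .
\]
Suppose that $A$ is $(\eps,\delta)$-approximating on $\Cone^r_{q,K}$ and uses an initial
segment of a random sequence of nodes that does not depend on the input.
Then, whatever its stopping rule,
\[
  \sup_{z\in G}\bar n(A,f_z)\ge c\,\eps^{-d/(d-\alpha)} .
\]
\end{cor}
\begin{proof}
For a cube $Q$ of side $h$, put $\tau:=h+\operatorname{dist}(z,Q)$. We claim that
\begin{equation}\label{eq:sing}
  E_1(f_z,Q)\asymp E_q(f_z,Q)\asymp h^r\tau^{-\alpha-r}.
\end{equation}
By scaling we may take $h=1$ and $z\in\mathbb R^d$. For bounded $\tau$ the claim follows
by compactness, since $z\mapsto f_z\in L_q(Q)$ is continuous and $f_z\notin\Pi_r$.
For large~$\tau$, the Taylor term of degree $r$ has size of order $\tau^{-\alpha-r}$,
and the remainder is $O(\tau^{-\alpha-r-1})$.
This proves~\eqref{eq:sing}. So $f_z\in\Cone^r_{q,K/C_0}$ for large~$K$.

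By~\eqref{eq:sing}, at most $C\min\{h^{-d},(h^{d-\alpha}/t)^{d/(\alpha+r)}\}$ cubes of
side $h$ have $e(Q)>t$. Summing over $h$ gives $N(t)\le1+Ct^{-d/(d+r)}$.
The partitions $\Part_t$ then show that $\sigma_n(f_z)\le Cn^{-r/d}$, and
Theorem~\ref{thm:cost}(b) gives the upper bound.

For the lower bound take $t$ as in the proof of Theorem~\ref{thm:instance}.
By~\eqref{eq:sing}, the cube of $\Part_t$ that contains $z$ has diameter at most
$C\eps^{1/(d-\alpha)}$. By~\eqref{eq:miss} it receives a node with probability at least
$1-2\delta=3/4$. If $\bar n$ is the supremum of the cost, then with probability at least
$1/2$ one of the first $4\bar n$ points of the sequence lies within this distance of~$z$.
Integrating over $z\in G$ gives $C\bar n\,\eps^{d/(d-\alpha)}\ge1/2$.
\end{proof}

\end{document}
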